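# Non-Gaussian Drifting Fields are Dynamically Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving its samples along the difference of two mean-shift fields. Franz et al. found that this field need not be a gradient. It nevertheless resembles one: each half is a preconditioned gradient, and its curl has rank at most four in every dimension. We ask whether this structure restricts the dynamics of the field, and find that it does not. Take any regular non-Gaussian radial kernel and any smooth positive data density on $\mathbb R^n$, $n\ge3$. Then every orientation-preserving embedding of the $(n-1)$-ball is approximated by a return map of the drift field, along an essentially arbitrary closed curve and for models arbitrarily close to the data. Finite point clouds already produce strange attractors, and closed orbits in the plane. Consequently, the Gaussian is the only such kernel whose drift fields always descend a scalar loss, even if arbitrary preconditioning is allowed. For the Laplacian kernel, the strange attractors persist when the model moves under its own field.

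## 1 Introduction

A drifting model [1] is trained by regressing its samples onto copies of themselves displaced by a drift field $V_{p,q}$, which depends on the data $p$ and the current model $q$. Franz et al. [2] asked whether this field is conservative. It is for the Gaussian kernel, but they exhibit nonzero curl for the Laplacian and rational quadratic kernels. They trace the curl to the normalization and remove it by normalizing with the *sharp kernel* instead.

Curl alone says little about where a field sends a sample. A preconditioned gradient $-H(x)\nabla\Phi(x)$, with $H$ positive definite, usually has curl, yet it decreases $\Phi$ along every orbit. Both halves of the drift field have this form, and the whole field is known to be a preconditioned gradient plus a residual [3, 4]. A better choice of $H$ and $\Phi$ might absorb the residual. Drifting would then be loss-based in another metric.

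The stop-gradient objective could implement any vector field [2]. We ask: **how much of that freedom do drift fields use? Which dynamics can they have?**

We show that the answer is a dichotomy. Gaussian drift fields are gradients. For every other kernel, drift fields approximate all return maps (Theorem 5). Essentially any closed curve is close to an attracting limit cycle, and strange attractors occur in every dimension $n\geq3$. No change of metric or of loss can remove these (Corollary 12).

These statements concern the field with $q$ held fixed, which is the setting in which conservatism is defined. For the Laplacian kernel used in practice, we also transfer them to the coupled system in which $q$ is transported by $V_{p,q}$ (Theorem 13).

## 2 Background

**Kernels.** We work with the following class.

**Definition 1 (Regular kernel).** A kernel $k(x,y)=\phi(|x-y|^2)$ is *regular* if $\phi$ is positive and continuous on $[0,\infty)$, smooth on $(0,\infty)$, and for some $a>0$ satisfies $\phi^{(j)}(t)=O(t^{-1-a-j})$ as $t\to\infty$, for every $j\ge0$.

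This covers the Gaussian, Laplacian, Matérn and rational quadratic kernels of [2]. Positive definiteness is not required. The sharp kernel $k^\#$ has profile $\psi(t)=\frac12\int_t^\infty\phi$, so that $\nabla_xk^\#(x,y)=k(x,y)(y-x)$. Non-Gaussianity enters through one fact.

**Lemma 2.** *If $k$ is regular and not Gaussian, no nontrivial linear combination of $\psi$ and $\phi$ is a polynomial. The same holds for $k^\#(\cdot,0)$ and $k(\cdot,0)$.*

*Proof.* Such a combination tends to zero at infinity, so if it is a polynomial it vanishes. Then $\psi$ is proportional to $\phi=-2\psi'$, and $\phi$ is an exponential. ∎

**Drift fields.** Write $Z_p=k*p$ and $Z_p^\#=k^\#*p$. The mean-shift field and the drift field are

$$m_p(x)=\frac{\int k(x,y)(y-x)\,dp(y)}{Z_p(x)}=\frac{\nabla Z_p^\#(x)}{Z_p(x)},\qquad V_{p,q}=m_p-m_q .$$

Multiplying $p$ or $q$ by a positive constant changes nothing, so we allow finite positive measures. The implemented field $\bar V$ derived in [2] equals $Z_pZ_q(Z_p+Z_q)^{-2}V_{p,q}$ and has the same orbits.

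Substituting $Z_q=Z_p-z$ and $Z_q^\#=Z_p^\#-w$ gives the identity on which all our arguments rest:

$$Z_q\,V_{p,q}=\nabla w-z\,m_p,\qquad (w,z):=\big(k^\#*(p-q),\;k*(p-q)\big).\tag{1}$$

Up to a positive factor, the drift field is therefore linear in $p-q$.

**Return maps.** Let $n\ge3$ and $d=n-1$, and let $B\subset\mathbb R^d$ be the closed unit ball. A *target* is an orientation-preserving smooth embedding $f:B\to\mathbb R^d$. A *loop* is a smooth embedded closed curve $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^n$ parametrized by arclength. Fix a smooth orthonormal frame $E(\theta)\in\mathbb R^{n\times d}$ of its normal bundle, which is trivial. Near $\gamma$ we use the tube coordinates $x=\gamma(\theta)+E(\theta)\eta$.

**Definition 3 (Realization).** Let $r\ge1$ and $\varepsilon>0$. A field that is smooth near $\gamma$ *realizes $f$ along $\gamma$ to accuracy $(r,\varepsilon)$* if the following holds for some $\delta>0$. For every $\xi\in B$, the orbit starting at $(\theta,\eta)=(0,\delta\xi)$ moves with $\dot\theta>0$ and $|\eta|<\varepsilon$ until it reaches $(\ell,\delta\tilde f(\xi))$, and $\|\tilde f-f\|_{C^r(B)}<\varepsilon$.

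This property survives $C^r$-small perturbations of the field and multiplication by positive functions.

We call $\gamma$ *oblique* to a field $m$ if $m(\gamma(0))$ is neither tangent nor normal to $\gamma$. If $m$ is nonzero somewhere on $\gamma$, this can be arranged by moving the base point and perturbing $\gamma$ slightly.

## 3 Drift Fields Realize Every Return Map

We first record why one might expect tame dynamics.

**Proposition 4.** *The field $m_p$ has no closed orbit. Wherever the four kernel density estimates are smooth, the curl $DV_{p,q}-DV_{p,q}^\top$ has rank at most four.*

*Proof.* We have $m_p\cdot\nabla Z_p^\#=Z_p|m_p|^2$, so $Z_p^\#$ increases along nonconstant orbits. Also, $Dm_p=Z_p^{-1}\nabla^2Z_p^\#-Z_p^{-1}m_p\nabla Z_p^\top$ is a symmetric matrix plus a matrix of rank at most one. The same holds for $q$. ∎

So in high dimension most vector fields are not $C^1$ limits of drift fields. Their return maps are nonetheless unrestricted.

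**Theorem 5 (Universality).** *Let $k$ be regular and not Gaussian, and let $n\ge3$. Let $p$ be a smooth positive probability density and $\gamma$ a loop oblique to $m_p$. For every target $f$ and accuracy $(r,\varepsilon)$ there is $g\in C_c^\infty(\mathbb R^n)$ with the following property. For all small $s>0$, the model $q_s\propto p-sg$ is a positive density and $V_{p,q_s}$ realizes $f$ along $\gamma$.*

Note that $q_s/p\to1$ uniformly, while by (1) the orbits do not depend on $s$.

**Corollary 6.** *In this setting, there are models arbitrarily close to $p$ whose drift field has an attracting limit cycle arbitrarily close to $\gamma$. There are also such models whose drift field has a hyperbolic strange attractor arbitrarily close to $\gamma$.*

*Proof.* For the first claim take $f(\xi)=\xi/2$, so that $\tilde f$ is a contraction of $B$. For the second take Plykin's map of the disc into itself [5], multiplied by a strong contraction if $d>2$. Hyperbolic attractors persist under $C^1$-small perturbations. ∎

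### 3.1 A Non-Gaussian Kernel Supplies Two Independent Waves

For the Gaussian kernel, $w$ and $z$ in (1) are proportional. For any other kernel, their ratio depends on the frequency of $p-q$. Two frequencies will be enough.

For $\lambda>0$, let $\mathcal W_\lambda$ be the real span of $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ with $|\omega|^2=\lambda$. Let $\mathcal W_0$ be the harmonic polynomials.

**Definition 7 (Two-wave field).** Fix $\lambda_1,\lambda_2\ge0$, a basis $c_1,c_2$ of $\mathbb R^2$, and a smooth field $m$. A *two-wave field* is a field

$$Y=\nabla w-z\,m,\qquad (w,z)=h_1c_1+h_2c_2,\quad h_i\in\mathcal W_{\lambda_i}.$$

**Lemma 8.** *If $k$ is regular and not Gaussian, there are $\lambda_1,\lambda_2>0$ and a basis $c_1,c_2$ such that every pair $(w,z)$ in Definition 7 is a $C^\infty_{\rm loc}$ limit of pairs $(k^\#*g,\,k*g)$ with $g\in C_c^\infty$.*

*Proof.* Each of $k$ and $k^\#$ is the sum of a continuous compactly supported function and a smooth function $F$ with $\partial^\alpha F=O(|x|^{-|\alpha|})$. Since $\Delta^nF$ is integrable, both Fourier transforms are continuous on $\mathbb R^n\setminus\{0\}$. They are also real and radial.

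The vectors $c(\omega)=(\widehat{k^\#}(\omega),\hat k(\omega))$, $\omega\ne0$, span $\mathbb R^2$. Otherwise a nontrivial combination of the kernels would have spectrum in $\{0\}$ and be a polynomial, contrary to Lemma 2. Choose a basis $c_i=c(\omega_i)$ and put $\lambda_i=|\omega_i|^2$.

Let $\chi$ be a Schwartz function with compact spectrum and $\chi(0)=1$, and let $g_R=\chi(x/R)e^{i\omega\cdot x}$. The spectrum of $g_R$ concentrates at $\omega$, so

$$(k^\#*g_R,\;k*g_R)\to c(\omega)e^{i\omega\cdot x}\quad\text{in }C^\infty_{\rm loc}.$$

The kernels are bounded, so truncating $g_R$ far out changes these convolutions arbitrarily little. Now take real and imaginary parts and form linear combinations. ∎

### 3.2 Two Waves Are Enough

**Proposition 9.** *Let $n\ge3$ and fix any data as in Definition 7. Along any loop oblique to $m$, every target is realized to any accuracy by a two-wave field.*

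The proof is in Appendix A. In a thin tube around $\gamma$, the angle $\theta$ acts as time and the waves act as time-dependent controls. The gradient term alone contributes only symmetric linear parts. The term $z\,m$ adds shears, and together they generate all polynomial vector fields on the cross-section.

*Proof of Theorem 5.* The splitting used in Lemma 8 shows that $Z_p$ and $Z_p^\#$ are smooth, hence so is $m_p$. Apply Proposition 9 with $m=m_p$ and with the $\lambda_i,c_i$ of Lemma 8. Realization is an open condition, so for some $g\in C_c^\infty$ the field $Y=\nabla(k^\#*g)-(k*g)\,m_p$ realizes $f$. For small $s>0$ we have $p-sg>0$, and by (1) the field $V_{p,q_s}$ is a positive multiple of $Y$. ∎

## 4 Finite Point Clouds Suffice

In practice $p$ and $q$ are minibatches. To treat this case, and the plane, we magnify the field near one point. For $v\neq0$ define

$$\mathcal H_n(v)=\{\nabla P+Qv:\ P,Q\text{ harmonic polynomials on }\mathbb R^n\}.$$

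This space depends only on the line spanned by $v$. It consists of the two-wave fields with $\lambda_1=\lambda_2=0$ and $m=-v$, so Proposition 9 applies to it.

### 4.1 Magnifying a Drift Field

Fix an order $M\ge3$. For $y\ne0$, let $J(y)$ be the Taylor polynomial of order $M$ at $x=0$ of the pair $(k^\#(x,y),k(x,y))$. Let $\mathcal J$ be the finite-dimensional span of all $J(y)$. For a signed measure $\nu$ with compact support away from $0$, put $J(\nu)=\int J\,d\nu\in\mathcal J$.

**Lemma 10.** *Let $k$ be regular and not Gaussian, and let $n\geq2$. Let $p$ and the members of a family $\mathcal Q$ be positive measures of uniformly bounded mass, supported in one compact subset of $\mathbb R^n\setminus\{0\}$. Assume that $v=m_p(0)\ne0$ and that $\{J(p-q):q\in\mathcal Q\}$ contains a neighborhood of $0$ in $\mathcal J$. If $X=\nabla P+Qv\in\mathcal H_n(v)$ with $\deg P,\deg Q\le M-2$, then there are $q_\delta\in\mathcal Q$ such that*

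$$Z_p(0)\,\delta^{1-M}\,V_{p,q_\delta}(\delta x)\to X(x)\quad\text{in }C^\infty_{\rm loc}\text{ as }\delta\to0 .$$

*Proof.* Let $H$ be a homogeneous harmonic polynomial of degree $j$, and let $\sigma_t$ be surface measure on $\{|y|^2=t\}$. By the Funk–Hecke formula, $\int(x\cdot y)^bH(y)\,d\sigma_t$ vanishes for $b<j$ and for $b=j+1$. For $b=j$ it is a positive multiple of $H(x)$. Taylor expansion of $F(t+|x|^2-2x\cdot y)$ for $F\in\{\psi,\phi\}$ therefore gives

$$\int F(|x-y|^2)H(y)\,d\sigma_t(y)=C_{j,t}\,F^{(j)}(t)\,H(x)+O(|x|^{j+2}),$$

where $C_{j,t}\ne0$ does not depend on $F$. By Lemma 2, the vectors $(\psi^{(j)}(t),\phi^{(j)}(t))$, $t>0$, span $\mathbb R^2$. Combining two radii, we can thus make $(k^\#*\nu,k*\nu)$ equal to either $(H,0)$ or $(0,H)$, up to $O(|x|^{j+2})$.

Let $P_j,Q_j$ be the homogeneous parts of $P,Q$. Let $\nu_j$ produce $(P_j,0)$ and let $\nu_j'$ produce $(0,Q_j)$. Put

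$$\nu_\delta=\sum_j\big(\delta^{M-j}\nu_j-\delta^{M-1-j}\nu_j'\big).$$

Since $J(\nu_\delta)\to0$, for small $\delta$ some $q_\delta\in\mathcal Q$ satisfies $J(p-q_\delta)=J(\nu_\delta)$. The Taylor remainders are bounded uniformly over $\mathcal Q$. Hence the pair $(w,z)$ in (1) satisfies, in $C^\infty_{\rm loc}$,

$$w(\delta x)=\delta^MP(x)+O(\delta^{M+1}),\qquad z(\delta x)=-\delta^{M-1}Q(x)+O(\delta^{M+1}).$$

Insert this into (1), and use $m_p(\delta x)\to v$ and $Z_{q_\delta}(\delta x)\to Z_p(0)$. ∎

**Theorem 11.** *Let $k$ be regular and not Gaussian, and let $n\ge2$. Every $X\in\mathcal H_n(v)$ is a $C^\infty_{\rm loc}$ limit of fields $c\,V_{p,q}(\delta\,\cdot)$, where $c,\delta>0$ and $p,q$ are uniform distributions on finite sets of equal size.*

*Proof.* Take $M$ large, and choose $y_1,\dots,y_N$ whose jets span $\mathcal J$. Give them positive weights, one of them dominant, so that the resulting measure $p$ has $m_p(0)\ne0$. Rotate the configuration to make $m_p(0)$ parallel to $v$. Apply Lemma 10, with $\mathcal Q$ the measures on the same points whose weights are within a factor of two of those of $p$.

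For fixed small $\delta$, normalize both measures and round their weights to multiples of $1/N'$. Then replace each atom of weight $l/N'$ by $l$ nearby points. With $N'$ large, this changes the field and finitely many of its derivatives arbitrarily little near $0$. ∎

By Proposition 9, point clouds therefore realize every target when $n\ge3$, along a scaled copy of any loop oblique to $v$. Two classical systems also appear explicitly.

**Van der Pol.** For $n=2$ and $v=e_1$, take

$$P=-\tau x_1x_2,\qquad Q=(\tau+\tau^{-1})x_2+x_1-\tfrac13x_1^3+x_1x_2^2 .$$

In the variables $(a,b)=(x_1,x_2/\tau)$, the field $\nabla P+Qv$ is

$$\dot a=b+a-\tfrac13a^3+\tau^2ab^2,\qquad \dot b=-a .$$

As $\tau\to0$ this tends to the van der Pol oscillator. The return map of its stable cycle sends an interval into its interior, so all $C^1$-close fields have a closed orbit.

**Lorenz.** For $n=3$ and $v=e_2$, take

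$$P=10x_1x_2-5x_1^2+\tfrac{19}3x_2^2-\tfrac43x_3^2+\tau x_1x_2x_3,\qquad Q=28x_1-x_2-\tau^{-1}x_1x_3-\partial_2P .$$

In the variables $(a,b,c)=(x_1,x_2,x_3/\tau)$, the field is

$$\dot a=10(b-a)+\tau^2bc,\qquad \dot b=28a-b-ac,\qquad \dot c=ab-\tfrac83c .$$

So the Lorenz system is, in linear coordinates, a limit of drift fields of point clouds.

### 4.2 The Gaussian Kernel Is the Only Exception

**Corollary 12.** *For a regular kernel in dimension $n\ge2$, the following are equivalent.*

1. *The kernel is Gaussian.*
2. *Every $V_{p,q}$ is conservative.*
3. *For every $p,q$ there is a $C^1$ function $\Phi$ with $V_{p,q}\cdot\nabla\Phi<0$ wherever $V_{p,q}\ne0$.*
4. *No $V_{p,q}$ has a closed orbit.*

*Proof.* The implication 1⇒2 is the Gaussian score identity [2], and 2⇒3⇒4 is immediate. If $k$ is not Gaussian, Theorem 11 gives a drift field with a closed orbit. For $n=2$ use the van der Pol example, and for $n\ge3$ use Proposition 9 with $f(\xi)=\xi/2$. ∎

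Condition 3 holds whenever $V_{p,q}=-H(x)\nabla\Phi$ with $H$ positive definite. Such a representation therefore fails for every non-Gaussian regular kernel, even if $H$ and $\Phi$ depend arbitrarily on $p$ and $q$.

## 5 Chaos Survives When the Model Moves

During training the model changes, and the field changes with it. Write $[x]$ for the unit point mass at $x$. On atomic measures, the drifting flow $\partial_tq+\nabla\cdot(qV_{p,q})=0$ is the particle system

$$\dot x_i=V_{p,q}(x_i),\qquad q=\sum_{j=0}^N\mu_j[x_j],\qquad i=0,\dots,N.\tag{2}$$

**Theorem 13.** *Let $k$ be the Laplacian or a half-integer Matérn kernel, and let $n\ge2$. Fix $X\in\mathcal H_n(v)$, a closed ball $K\subset\mathbb R^n$, and an accuracy $(r,\varepsilon)$. Then there are a smooth compactly supported data density $p$, positive weights $\mu_0,\dots,\mu_N$, and $c,\delta>0$ such that (2) has a normally attracting, locally invariant manifold*

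$$\{x_0=\delta\xi,\ (x_1,\dots,x_N)=\Gamma(\xi)\;:\;\xi\in K\}.$$

*On this manifold $\dot\xi=c\tilde X(\xi)$, where $\|\tilde X-X\|_{C^r(K)}<\varepsilon$.*

The proof is in Appendix B. There, $N$ particles settle on well-separated modes of the data with slightly wrong weights. These weight errors determine the field felt by one remaining light particle.

Combining Theorem 13 with Proposition 9 and the targets used in Corollary 6 gives the following. For every $n\ge3$, there are data and weights for which the coupled system (2) has a hyperbolic strange attractor. It attracts an open set of initial configurations.

## 6 Related Work

**Non-conservative drifting.** Franz et al. [2] display nonzero curl for particular kernels and extend planar counterexamples to higher dimensions. They also prove that only the Gaussian makes the original and sharp-normalized fields coincide. The sharp kernel is, up to a constant, Cheng's shadow kernel [6], and the ascent property in Proposition 4 goes back to that work. Lai et al. [3] and Balasubramanian [4] split non-Gaussian drift into a preconditioned score difference and a residual, and obtain guarantees in regimes where the residual is controlled. Corollary 12 shows that no other splitting can eliminate the residual in general.

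**Equilibria and convergence.** Lee and Chun [7] prove for Matérn kernels that a field vanishing everywhere forces $p=q$, and leave open whether training drives the field to zero. Gretton et al. [8] examine the Wasserstein gradient flow interpretation, and Stéphanovitch and Aamari [9] study convergence rates at fixed and multiple scales. We know of no earlier universality or chaos theorem for drifting.

**Universal dynamics.** We borrow the strategy of solving an elliptic equation near a curve and then approximating globally from Enciso and Peralta-Salas [10]. The closest analogue of Theorem 5 is due to Berger, Florio and Peralta-Salas [11], who approximate all area-preserving disc maps by return maps of Beltrami fields. They obtain all maps from a single field. Our field depends on the target, but we allow every dimension $n\geq3$, dissipative targets and a prescribed loop. Generating maps from a few simple flows follows Andersén and Lempert [12], Agrachev and Caponigro [13], and Turaev [14]. Realizing prescribed dynamics on a slow manifold is in the tradition of Poláčik [15].

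## 7 Conclusion

The normalization mismatch identified in [2] separates two extremes. If $k^\#$ is proportional to $k$, every drift field is a gradient. Otherwise $p-q$ drives the two terms of (1) independently, and drift fields can approximate any return map. Sharp normalization thus removes limit cycles and chaos from the field at each training step, which no preconditioning of the original field can do.

**Limitations and future work.** These are existence results. The tubes are thin and the fields are small, and we have run no experiments on how often such behavior occurs. The results are therefore compatible with the similar sample quality that [2] reports for the two normalizations. Theorem 13 uses very unequal weights, no self-masking and no neural generator. Finally, we do not claim that sharp-normalized training converges, since its potential changes with $q$.

## A Universality of Two-Wave Fields

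### A.1 Harmonic Controls Generate All Maps

Write $e^X$ for the time-one map of a field $X$.

**Lemma 14.** *Let $d\ge2$ and $v\ne0$. Every target is a $C^r(B)$ limit of compositions $e^{X_L}\circ\dots\circ e^{X_1}$ that are defined on $B$ and have $X_i\in\mathcal H_d(v)$.*

*Proof.* We may assume $v=e_1$. For $j\ne1$, the space $\mathcal H_d(v)$ contains $\xi_je_1$ and $\xi_1e_j=\nabla(\xi_1\xi_j)-\xi_je_1$. The flows of these fields are elementary shears, which generate $SL_d(\mathbb R)$. Hence, for $G\in SL_d(\mathbb R)$ and $X\in\mathcal H_d(v)$, the flow of the conjugate $G^{-1}X(G\,\cdot)$ is a composition of the allowed kind.

These conjugates span all polynomial vector fields. Conjugating $Qe_1$ by rotations gives $Q(\xi)u$ for every harmonic $Q$ and every vector $u$. Conjugating again gives every $Q(G\xi)u$. Now take $Q=\operatorname{Re}(\xi_1+i\xi_2)^j$ and $G=\operatorname{diag}(t,t^{-1},1,\dots,1)R$, with $R$ a rotation. Then $t^{-j}Q(G\xi)u\to(R\xi)_1^j\,u$ as $t\to\infty$. In each degree the span is finite-dimensional, hence closed, and powers of linear forms span the homogeneous polynomials.

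The embeddings $tf(0)+(f(t\xi)-f(0))/t$, $0<t\le1$, join $f$ to $Df(0)$, and $GL_d^+(\mathbb R)$ is connected. By isotopy extension, $f$ is therefore the time-one map of a smooth, compactly supported, time-dependent field. We approximate it in three steps:

1. Replace the field by one that is piecewise constant in time.
2. Replace each piece by a polynomial field that is $C^{r+2}$-close to it on a ball containing all the trajectories in its interior.
3. Write each polynomial field as a sum of conjugates and apply the Lie–Trotter product formula.

By continuous dependence for ODEs, each step changes the time-one map arbitrarily little in $C^r(B)$. ∎

### A.2 Proof of Proposition 9

We use the Lax–Malgrange theorem [16, 17]. *If $T\subset\mathbb R^n$ is compact with connected complement, every solution of $(\Delta+\lambda)h=0$ near $T$ is a limit, in every $C^j(T)$, of solutions on $\mathbb R^n$.* The approximants can be taken in $\mathcal W_\lambda$. To see this, expand a global solution in spherical harmonics. Each term is a harmonic polynomial if $\lambda=0$, and an integral of plane waves if $\lambda>0$.

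Below, $O(\eta^j)$ denotes a smooth function vanishing to order $j$ on $\gamma$.

**Step 1: Formal solutions.** Call $(w,z)=h_1c_1+h_2c_2$ a *formal pair* if each $h_i$ is smooth near $\gamma$ and $(\Delta+\lambda_i)h_i$ vanishes to infinite order on $\gamma$. Let $a(\theta)$ be smooth and periodic, and let $P(\eta)$ be harmonic and homogeneous of degree $j\ge0$. We claim that there are formal pairs

$$\text{(I)}\quad (w,z)=\big(aP+O(\eta^{j+1}),\;O(\eta^{j+2})\big),\qquad\text{(II)}\quad (w,z)=\big(O(\eta^{j+2}),\;aP+O(\eta^{j+1})\big).$$

On $\gamma$ the Euclidean metric is $d\theta^2+|d\eta|^2$. Hence $\Delta=\Delta_\eta+\mathcal R$, where $\mathcal R$ lowers the order of vanishing by at most one. We seek a series $u^\lambda=\sum_{i\ge j}u_i$, with $u_i$ homogeneous of degree $i$ in $\eta$ and $u_j=aP$. The equation $(\Delta+\lambda)u^\lambda=0$ reads

$$\Delta_\eta u_i=-\Big[\mathcal R\sum_{l<i}u_l\Big]_{i-2}-\lambda u_{i-2},$$

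where the bracket selects the Taylor terms of degree $i-2$. The operator $\Delta_\eta$ maps homogeneous polynomials of degree $i$ onto those of degree $i-2$. We solve recursively with fixed right inverses and sum the series by Borel's lemma.

The terms $u_j$ and $u_{j+1}$ do not depend on $\lambda$. Writing $(1,0)$ or $(0,1)$ as $\alpha_1c_1+\alpha_2c_2$ and taking $h_i=\alpha_iu^{\lambda_i}$ therefore gives (I) or (II).

The associated fields $Y=\nabla w-zm$ satisfy:

- for (I) with $P=1$: $\;Y\cdot\gamma'=a'$ on $\gamma$;
- for (I) with $j\ge1$: $\;Y=a\,E\nabla P(\eta)+O(\eta^j)$;
- for (II): $\;Y=-a\,P(\eta)\,m(\gamma(\theta))+O(\eta^{j+1})$.

**Step 2: A field that follows the loop.** By obliqueness, $m\cdot\gamma'$ does not vanish identically. So we can choose $a_0$ with $\int_0^\ell(1+a_0\,m\cdot\gamma')\,d\theta=0$, and then a periodic $a_1$ with $a_1'=1+a_0\,m\cdot\gamma'$.

Add the type (II) field with coefficient $a_0$ and the type (I) field with coefficient $a_1$, both with $P=1$. The sum has tangential component $1$ on $\gamma$. Cancel its normal component using type (I) fields with $j=1$. The resulting field $Y_0$ equals $\gamma'$ on $\gamma$, so in tube coordinates it is

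$$\dot\theta=1+O(\eta),\qquad \dot\eta=A(\theta)\eta+O(\eta^2)$$

for some periodic matrix $A$.

**Step 3: The thin-tube limit.** Put $\eta=\delta\xi$ and $v(\theta)=E(\theta)^\top m(\gamma(\theta))$. Take harmonic polynomials $P,Q$, with homogeneous parts $P_j,Q_j$, and a coefficient $a(\theta)$. Form the sum of

- $\delta^{2-j}$ times the type (I) field for $aP_j$, over $j\ge1$, and
- $-\delta^{1-j}$ times the type (II) field for $aQ_j$, over $j\ge0$.

This sum equals $\delta\,a\,\big(E\nabla P(\xi)+Q(\xi)\,m(\gamma(\theta))\big)+O(\delta^2)$. Add finitely many such sums to $Y_0$, and call the result $Y^\delta$. In the coordinates $(\theta,\xi)$, and in $C^r$ on bounded sets, $Y^\delta$ converges as $\delta\to0$ to

$$\dot\theta=1,\qquad \dot\xi=A(\theta)\xi+\sum_{i=1}^La_i(\theta)\big(\nabla P_i(\xi)+Q_i(\xi)\,v(\theta)\big).\tag{3}$$

Here $i$ indexes the sums, and $a_i,P_i,Q_i$ are at our disposal.

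**Step 4: Choosing the controls.** Let $G$ be the time-$\ell$ map of $\dot\xi=A(\theta)\xi$. It has positive determinant, and $v(0)\ne0$ by obliqueness. By Lemma 14, we can choose $X_i=\nabla P_i+Q_iv(0)$ such that $G\circ e^{X_L}\circ\dots\circ e^{X_1}$ is as close to $f$ as we wish.

Let $b_1,\dots,b_L$ be nonnegative bumps of integral one, supported in successive disjoint subintervals of $(0,1)$. Set $a_i(\theta)=\tau^{-1}b_i(\theta/\tau)$ on $[0,\ell]$. For $t=\theta/\tau\in[0,1]$, equation (3) becomes

$$\frac{d\xi}{dt}=\sum_ib_i(t)X_i(\xi)+O(\tau).$$

For $\theta\geq\tau$ only the linear term remains. So as $\tau\to0$, the return map of (3) converges in $C^r(B)$ to $G\circ e^{X_L}\circ\dots\circ e^{X_1}$. Fix a small $\tau$, and choose $\rho$ such that the trajectories of (3) from $B$ stay in $|\xi|<\rho$ for $0\le\theta\le\ell$.

**Step 5: From formal to exact solutions.** The functions $h_1,h_2$ defining $Y^\delta$ are combinations of finitely many fixed formal solutions, with powers of $\delta$ as coefficients. So on $\{|\eta|\le3\rho\delta\}$, the error $(\Delta+\lambda_i)h_i$ and all its derivatives are smaller than any power of $\delta$. This remains true after multiplying the error by a cutoff $\chi(\eta/\delta)$ that is supported in this set and equals one on $\{|\eta|\le2\rho\delta\}$.

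Convolve the truncated error with a real, locally integrable fundamental solution of $\Delta+\lambda_i$, and subtract the result from $h_i$. This gives an exact solution near $T=\{|\eta|\le\rho\delta\}$ that is $O(\delta^2)$-close to $h_i$ in $C^{r+1}(T)$.

Since $n\ge3$, the complement of $T$ is connected. By Lax–Malgrange, we can replace the exact solution by an element of $\mathcal W_{\lambda_i}$ at a further cost of $O(\delta^2)$.

The resulting two-wave field differs from $Y^\delta$ by $O(\delta)$ in $C^r$ in the coordinates $(\theta,\xi)$, on $|\xi|\le\rho$. Hence it also converges to (3), and for small $\delta$ it realizes $f$. ∎

## B Proof of Theorem 13

After rescaling space, $k(x,y)=\pi(|x-y|)e^{-|x-y|}$, where $\pi$ is a polynomial with positive coefficients. The sharp kernel has the same form, with another polynomial. Fix $M$ as required by Lemma 10 for $X$.

**The data.** Choose nonzero points $u_1,\dots,u_N$ such that:

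1. the jets $J(u_i)$ span $\mathcal J$;
2. no two points lie on a common ray from the origin;
3. $\sum_i\pi(|u_i|)u_i\ne0$.

This is possible because the first condition is open and the other two are open and dense. For large $R$, put $y_i=Ru_i$ and $a_i=e^{|y_i|}$. Let $\beta$ be a smooth probability density supported in the ball of radius $e^{-R}$ about $0$. Consider

$$p=\sum_ia_i\,\beta(\cdot-y_i),\qquad q=\sum_ib_ia_i[x_i],\qquad |x_i-y_i|\le1,\quad|b_i-1|\le\tfrac12 .$$

Call a quantity *negligible* if it and its first derivatives in $(x,b)$ are $O(e^{-\kappa R})$ for some $\kappa>0$. Multiplying by a power of $R$ preserves negligibility.

**A stable equilibrium for each choice of weights.** By condition 2, $|u_j|<|u_i|+|u_i-u_j|$ for $i\ne j$. Hence $(a_j/a_i)k(x,y)$ and its gradient are exponentially small whenever $|x-y_i|\le1$ and $|y-y_j|\le1$. It follows that $m_q(x_i)$ is negligible, because the particle's own mass dominates the denominator and contributes nothing to the numerator. For the data term, write

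$$m_p(x_i)=y_i-x_i+\frac{a_i^{-1}\int k(x_i,y)(y-y_i)\,dp(y)}{a_i^{-1}Z_p(x_i)}.$$

Since $k$ is Lipschitz, the numerator is negligible, while the denominator is bounded below and has bounded gradient. Therefore

$$V_{p,q}(x_i)=y_i-x_i+\text{negligible}.$$

By the contraction principle and the implicit function theorem, for each $b$ the $N$-particle system has an equilibrium $x^*(b)$. The difference $x^*(b)-y$ is negligible, and the Jacobian at the equilibrium is $-I+O(e^{-\kappa R})$. Let $q_b$ be the corresponding measure.

**The weights control the jet at the origin.** On the unit ball about $y_i$, the function $a_iJ$ and its gradient are bounded by a power of $R$. Hence

$$J(p-q_b)=\Lambda_R(\mathbf 1-b)+\text{negligible},\qquad \Lambda_R\,b':=\sum_ib'_i\,e^{R|u_i|}J(Ru_i).$$

The entries of $\Lambda_R:\mathbb R^N\to\mathcal J$ are Laurent polynomials in $R$, and $\Lambda_1$ is onto by condition 1. So some maximal minor is a nonzero Laurent polynomial. By Cramer's rule, for large $R$ the map $\Lambda_R$ has a right inverse $S_R$ of norm at most $R^C$, for some constant $C$.

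For $\zeta\in\mathcal J$ with $|\zeta|\le R^{-C}/2$, put $b=\mathbf 1-S_R\zeta$. The continuous map $\zeta\mapsto J(p-q_b)$ is exponentially close to the identity. By Brouwer's theorem, its image contains the ball of radius $R^{-C}/4$ about $0$.

Moreover,

$$\nabla Z_p^\#(0)=R\sum_i\pi(R|u_i|)u_i+O(e^{-\kappa R}).$$

By condition 3 the sum is a nonzero polynomial in $R$, so $m_p(0)\ne0$ for large $R$. Fix such an $R$, and rotate the configuration to make $m_p(0)$ parallel to $v$. Lemma 10, applied to the family $\{q_b\}$, gives weights $b(\delta)$ such that

$$Z_p(0)\,\delta^{1-M}\,V_{p,q_{b(\delta)}}(\delta\xi)\to X(\xi)\quad\text{in }C^\infty_{\rm loc}.$$

**Adding the light particle.** Set $\mu_i=b_i(\delta)a_i$ for $i\geq1$, and add a particle of weight $\mu_0$ at $x_0=\delta\xi$. The system (2) is smooth in the positions and in $\mu_0$, because $p$ is smooth and the particles are distinct.

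To obtain a compact manifold, multiply both $\mu_0$ and the $\xi$-equation by a fixed compactly supported cutoff in $\xi$ that equals one near $K$. Then regard $\xi$ as a point of a large torus.

When $\mu_0=0$, the other particles do not feel $x_0$. The torus $\{(x_1,\dots,x_N)=x^*(b(\delta))\}$ is then invariant and attracts at rate at least $1/2$. On it, near $K$,

$$\dot\xi=Z_p(0)^{-1}\delta^{M-2}\big(X(\xi)+o(1)\big)$$

in $C^r$ as $\delta\to0$. Since $M\ge3$, the tangential rates are $O(\delta)$. Fix $\delta$ so small that the $o(1)$ term has $C^r(K)$ norm below $\varepsilon/2$ and the normal rate exceeds $r+1$ times the tangential rates.

A compact attracting invariant manifold with this gap between rates persists under $C^{r+1}$-small perturbations, as a $C^r$-close, normally attracting invariant manifold [18; 19, Theorem 4.1]. For small $\mu_0>0$ we therefore obtain a graph $\Gamma$ over the torus. Its reduced field converges in $C^r$ to the one above as $\mu_0\to0$. Over $K$ the cutoff is inactive, which proves the theorem with $c=\delta^{M-2}/Z_p(0)$. ∎
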